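\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\SetKwInOut{KwIn}{Input}
\SetKwInOut{KwOut}{Output}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Qb}{\overline{\mathbb Q}}
\newcommand{\Ql}{\mathbb Q_\ell}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Gal}{Gal}
\def\DS{\textsf{DominantSingularities}}

\title{Genericity and Positivity of Binomial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

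\begin{abstract}
We consider multiple binomial sums, or equivalently diagonals of rational functions, given by a linear recurrence. The positivity algorithm of Ibrahim and Salvy needs generic initial conditions, and we study whether this condition can be tested. When the recurrence is irreducible, or more generally completely reducible, we give an algorithm that computes the exact exponential growth of the sum. It decides genericity. If moreover the recurrence is of Poincaré type with eigenvalues of distinct moduli, it decides positivity, whether the sum is generic or not. Without complete reducibility, we prove that deciding genericity of binomial sums is equivalent to the problem of Kontsevich and Zagier of deciding equality of periods.
\end{abstract}
\maketitle

\section{Introduction}
Let $(u_n)_{n\in\mathbb N}$ be a real \emph{P-finite} sequence, that is, a solution of
\begin{equation}\label{rec}
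p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n,\qquad n\in\mathbb N,
\end{equation}
for some polynomials $p_i$. We assume that $p_0p_d$ has no root in $\mathbb N$, which a shift of the index achieves. The sequence is called \emph{positive} when $u_n\ge0$ for all $n$.

Ibrahim and Salvy~\cite{IS24a} gave a positivity algorithm for recurrences of Poincaré type with a unique simple dominant eigenvalue. It terminates when the initial conditions are \emph{generic}, which means that they avoid a certain hyperplane. This hyperplane is defined by a limit and its coefficients can be transcendental. Numerical computation can confirm that a vector lies outside it, but not that a vector lies on it.

Their motivating examples are alternating binomial sums. Such sums need not be generic. For instance,
\begin{equation}\label{eq:ex}
u_n=\sum_{k\le n/2}(-24)^k\,9^{n-2k}\binom{2n-k}{n}\binom{n-k}{k}=1,\ 18,\ 414,\ 10260,\dots
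\end{equation}
satisfies the irreducible recurrence
\begin{equation}\label{eq:exrec}
5(n+1)(n+2)u_{n+2}=162(n+1)(2n+3)u_{n+1}-576(3n+2)(3n+4)u_n,
\end{equation}
whose eigenvalues are $36$ and $144/5$. The sequence is positive and its growth is governed by the smaller eigenvalue (Example~\ref{ex:1}), so their algorithm runs forever on it. This work determines how hard it is to recognize this situation for binomial sums.

\medskip
\paragraph{\bf Previous works}
Automatic positivity proofs by induction go back to Gerhold and Kauers~\cite{GK05}. Termination was proved under genericity assumptions in low order by Kauers and Pillwein~\cite{KP10} and in arbitrary order in~\cite{IS24a,IS24b}. Further classes of recurrences are treated in~\cite{Ibr25,Li26,Hag26}.

In order~2, the non-generic solutions are the \emph{minimal} ones, and positivity reduces to deciding minimality~\cite{KKL21,HK25}. No algorithm is known for that problem. For coefficients of degree~1, Kenison \emph{et al.}\ express it as the vanishing of certain periods, exponential periods and related integrals~\cite{KKL21}.

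In analytic terms, genericity is the non-vanishing of one of the constants that relate the generating function to a basis of solutions of its differential equation at a singularity. Determining these constants is the \emph{connection problem}. They can be approximated to any accuracy~\cite{DMM24}, but the lack of a zero test leaves the decidability of asymptotics open~\cite{MW19}. For diagonals of rational functions with well understood singularities, the constants are integer multiples of known numbers, and numerical evaluation identifies them. This idea of Baryshnikov, Melczer and Pemantle~\cite{BMP19} is the closest to our algorithm, which makes no assumption on the singularities of the rational function.

\medskip
\paragraph{\bf Contributions}
We first show that the exponential growth of a binomial sum is computable when its recurrence is irreducible, or is a least common left multiple of irreducible ones. For these sums, genericity is decidable in arbitrary order. So is positivity when the recurrence is of Poincaré type with eigenvalues of distinct moduli, a case proposed in the conclusion of~\cite{IS24a}. No conjecture is used. The reason is that the linear relations between the analytic continuations of the generating function, after a normalization, have algebraic coefficients and can be found by a topological computation. The proof relies on Deligne's theory of weights.

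We then show what it would take to remove the hypothesis on the recurrence. Deciding genericity for all binomial sums is equivalent to deciding whether two compact semi-algebraic sets have the same volume. This is the equality problem for periods of Kontsevich and Zagier~\cite{KZ01}, in its full generality. The same equivalence holds for the computation of the growth, and for the positivity of binomial sums with only one dominant singularity.

These are results on decidability. Our algorithms use resolution of singularities and exhaustive search, and we give no complexity bound.

Section~\ref{sec:background} collects the background and Section~\ref{sec:results} states the results. Section~\ref{sec:cones} reduces genericity and positivity to growth. The relations between analytic continuations are determined in Section~\ref{sec:branches} and the algorithm follows in Section~\ref{sec:algo}. The equivalence with periods is proved in Section~\ref{sec:volumes}.

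\section{Background}\label{sec:background}
\subsection{Binomial sums}
Recurrences and initial conditions have their coefficients in a real number field $\mathbf Q$, and $\Qb$ is the field of algebraic numbers in $\mathbb C$.

A \emph{binomial sum} is a sequence built from binomial coefficients, geometric sequences and the Kronecker delta by linear combinations, products, affine changes of indices and indefinite summations. A \emph{diagonal} is a series $\sum_n([x_0^n\dotsm x_m^n]P/Q)\,t^n$, where $P,Q\in\Qb[x_0,\dots,x_m]$ and $Q(0)\ne0$. We use the following facts.
\begin{itemize}
\item A sequence is a binomial sum if and only if its generating function is a diagonal~\cite{BLS17}.
\item The diagonal of an algebraic power series in several variables is a diagonal in the above sense~\cite{DL87}, and a recurrence for it can be computed~\cite{Lip88}.
\item The minimal differential equation of a diagonal is a factor of a Picard--Fuchs equation. It is therefore Fuchsian, with rational exponents~\cite{Kat70}.
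\end{itemize}
Our input is a recurrence with initial conditions, under the promise that the solution is a binomial sum. As equality of P-finite sequences is decidable, a suitable $P/Q$ can then be found by enumeration.

\begin{definition}
A recurrence or differential operator is \emph{completely reducible} when it is a least common left multiple of irreducible operators with rational function coefficients.
\end{definition}
This means that the associated module is semisimple. In characteristic~0, this property is preserved by extension of the field of constants.

\subsection{Eigenvalues and growth}
The \emph{growth rate} of $(u_n)$ is $\limsup|u_n|^{1/n}$. The \emph{dominant singularities} of $(u_n)$ are the singularities of $\sum u_nt^n$ on its circle of convergence.

With $U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T}$, the recurrence reads $U_{n+1}=A(n)U_n$. It is of \emph{Poincaré type} when $A(n)$ has a finite limit $A$. Its \emph{eigenvalues} are then those of $A$, always counted with multiplicity. The setting of~\cite{IS24a} is the condition
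\begin{itemize}
\item[(D)] the recurrence is of Poincaré type and exactly one eigenvalue $\lambda\neq0$ has maximal modulus.
\end{itemize}
Under (D), a theorem of Friedland~\cite{Fri06} says that the products $A(n)\dotsm A(0)$, divided by their norms and by suitable signs, tend to a nonzero matrix $vw^{\mathsf T}$ with $Av=\lambda v$. A solution is \emph{generic} when $w^{\mathsf T}U_0\ne0$.

\subsection{Effective geometry}\label{sec:effective}
All varieties and semi-algebraic sets below are defined over the algebraic numbers. A \emph{good compactification} of a smooth variety is a smooth projective variety containing it as the complement of a divisor with simple normal crossings. Its \emph{strata} are the whole variety and the intersections of components of this divisor. Good compactifications and embedded resolutions can be computed~\cite{BM97}.

One can also compute a triangulation compatible with finitely many semi-algebraic sets~\cite{BPR06}. This gives their homology, the maps induced by inclusions, the connecting maps and the classes of given semi-algebraic cycles. For a semi-algebraic map that is a fibration over a segment, it gives the transport of homology along the segment, by comparing the two end fibres with the total space.

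\subsection{Branches and cycles}\label{sec:cycles}
We recall the integral representation of diagonals, see~\cite{Del84}. Let $f_1,\dots,f_s$ be the diagonals of $P_1/Q_1,\dots,P_s/Q_s$. Multiplying by factors $1/(1-x_i)$ in new variables, we may assume that they all use $x_0,\dots,x_m$, with $m\ge1$. Let $Y$ be the disjoint union of the sets $\{x\in(\mathbb C^*)^{m+1}\mid Q_j(x)\ne0\}$. On the $j$th one, put
\[
t=x_0\dotsm x_m,\qquad \omega=\frac{P_j}{Q_j}\,\frac{dx_1\wedge\dots\wedge dx_m}{x_1\dotsm x_m}.
\]
The fibres $Y_t$ are smooth affine varieties of dimension $m$.

Take a good compactification of $Y$ on which $t$ extends to a morphism to $\mathbb P^1$. Let $\Sigma\subset\Qb$ consist of $0$ and the finite critical values of $t$ on the strata. Over $S=\mathbb C\setminus\Sigma$, the compactified fibres and their boundaries form a locally trivial fibration. Let $Z\subset Y$ be the preimage of $S$.

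Fix a rational $b>0$ so small that the disk $|t|\le b$ meets $\Sigma$ only at $0$, and no $Q_j$ vanishes on the polydisk of radius $b^{1/(m+1)}$. The group $\Pi=\pi_1(S,b)$ acts on $H=H_m(Y_b,\mathbb Q)$. For $h\in H$, let $h_t$ be its transport to nearby fibres and set
\[
\per(h)=\frac1{(2\pi i)^m}\int_{h_t}\omega .
\]
This defines a $\Pi$-equivariant linear map from $H_{\mathbb C}=H\otimes\mathbb C$ to the germs of functions at $b$ that can be continued along all paths of $S$. By Cauchy's formula, $f_j=\per(\gamma_j)$, where $\gamma_j$ is the torus $|x_0|=\dots=|x_m|$ in the $j$th piece of $Y_b$.

The \emph{branches} of $f_j$ are its analytic continuations $gf_j=\per(g\gamma_j)$, $g\in\Pi$. Their span is the \emph{monodromy representation} of $f_j$. Since the minimal differential operator of $f_j$ is Fuchsian, this span is its whole solution space, and it is semisimple exactly when the operator is completely reducible~\cite[Ch.~5--6]{vdPS03}.

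\section{The genericity problem}\label{sec:results}
\subsection{Completely reducible recurrences}
\begin{theorem}\label{thm:main}
Let $(u_n)$ be a binomial sum, given by a completely reducible recurrence and initial conditions. Algorithm \DS\ in Section~\ref{sec:algo} computes its dominant singularities, and thus its growth rate.
\end{theorem}

\begin{corollary}\label{cor:pos}
Let $(u_n)$ be a nonzero binomial sum, given by a completely reducible recurrence of Poincaré type and initial conditions.
\begin{enumerate}
\item Under condition \textup{(D)}, one can decide whether $(u_n)$ is generic.
\item One can decide whether $(u_n)$ is positive when its growth rate is the modulus of only one eigenvalue. This is always the case when the eigenvalues have distinct moduli.
\end{enumerate}
\end{corollary}

The proof also shows that on binomial sums, Friedland's linear form is algebraic up to a common factor.
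\begin{corollary}\label{cor:alg}
Let two binomial sums $(u_n)$ and $(u'_n)$ satisfy the same completely reducible recurrence with condition \textup{(D)}. If $(u_n)$ is generic, then $\lim u'_n/u_n$ is an algebraic number, and it can be computed.
\end{corollary}

\subsection{Arbitrary recurrences}
Kontsevich and Zagier ask for an algorithm that decides whether two periods are equal~\cite[Problem~1]{KZ01}. Every real period can be effectively written as a difference of volumes of compact semi-algebraic sets~\cite{VS21}, so that their problem is the first one below.

\begin{theorem}\label{thm:equiv}
Each of the following problems is Turing reducible to each of the others.
\begin{enumerate}
\item[(a)] Decide whether two compact semi-algebraic sets have the same volume.
\item[(b)] Given a binomial sum and a recurrence for it with condition \textup{(D)}, decide whether it is generic.
\item[(c)] Given a binomial sum, compute its growth rate as an algebraic number.
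\item[(d)] Given a binomial sum with only one dominant singularity, decide whether it is positive.
\end{enumerate}
\end{theorem}

\subsection{Two examples}
\begin{example}\label{ex:1}
We prove the claims made about~\eqref{eq:ex}. By Lagrange inversion, the generating function is $z'(t)$, where $z(t)$ is the inverse at $0$ of $p(z)=z-9z^2+24z^3$. The critical values of $p$ are $p(1/12)=5/144$ and $p(1/6)=1/36$. The function $f=z'$ satisfies
\[
(t-\tfrac5{144})(t-\tfrac1{36})f''+3(t-\tfrac1{32})f'+\tfrac89f=0,
\]
which gives~\eqref{eq:exrec}. Since $p'>0$ on $[0,1/12)$, the function $z(t)$ is analytic along $[0,5/144)$. A loop around $1/36$ only exchanges the two other roots of $p(z)=t$. Thus the growth rate is $144/5$.

For positivity, write $u_n=\frac1{2\pi i}\oint p(z)^{-n-1}dz$ and move the contour to the curve $z=\frac18+x+iy$, $3x^2-y^2=\frac1{192}$, $x<0$. There, $p$ is real and at least $5/144$, so that $u_n=\frac1{2\pi}\int p^{-n-1}dy>0$.

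If~\eqref{eq:exrec} were reducible, it would have a hypergeometric solution, with ratio $\lambda(1+\alpha/n+\dotsb)$. Substitution gives $\alpha=-1/2$, while the roots of the extreme coefficients force $3\alpha\in\mathbb Z$~\cite[Ch.~8]{PWZ96}. So the recurrence is irreducible. Positive non-generic examples of minimal order are described in~\cite{IS24a} as not easy to construct.
\end{example}

\begin{example}
Corollary~\ref{cor:alg} fails without complete reducibility. The constant sequence $1$ and the sums $\sum_{k\le n}\binom{2k}{k}^232^{-k}$ satisfy the same recurrence of order~2, with eigenvalues $1$ and $1/2$. The limit of these sums is the transcendental number $\Gamma(1/4)^2/(2\pi^{3/2})$.
\end{example}

\section{Cones for subdominant solutions}\label{sec:cones}
Once the growth rate is known, the induction on cones of~\cite{IS24a,IS24b} applies to non-generic solutions too. The first part of the next lemma is a classical result of Perron.

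\begin{lemma}\label{lem:cone}
Let $(u_n)$ be a real solution of a recurrence of Poincaré type, with growth rate $\varrho>0$.
\begin{enumerate}
\item Some eigenvalue has modulus $\varrho$.
\item If there is only one, and the initial conditions are in $\mathbf Q$, then positivity can be decided given $\varrho$.
\item Under \textup{(D)}, the solution is generic if and only if $\varrho$ is the modulus of the dominant eigenvalue. Solutions with growth rate $0$ are not generic.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that at most one eigenvalue $\lambda$ has modulus $\varrho$. It is real, with eigenvector $e=(1,\lambda,\dots,\lambda^{d-1})^{\mathsf T}$. Write $U_n=y_n+x_ne+z_n$, where $y_n$ and $z_n$ lie in the sums of the generalized eigenspaces of $A$ for the moduli below and above $\varrho$. If there is no such $\lambda$, put $x_n=0$.

Choose $0<\delta<\varrho/3$ and Euclidean norms on these two spaces with $|Ay|\le(\varrho-3\delta)|y|$ and $|Az|\ge(\varrho+3\delta)|z|$. Scale them so that the first coordinate of $y+z$ is at most $\frac12\max(|y|,|z|)$ in absolute value. Put $\|U\|=\max(|x|,|y|,|z|)$ and compute $N$ such that $\|A(n)-A\|\le\delta$ for $n\ge N$. For these $n$,
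\begin{gather*}
|y_{n+1}|\le(\varrho-2\delta)\|U_n\|,\qquad |x_{n+1}-\lambda x_n|\le\delta\|U_n\|,\\
|z_{n+1}|\ge(\varrho+3\delta)|z_n|-\delta\|U_n\|.
\end{gather*}
If $|z_n|=\|U_n\|$ for some $n\ge N$, this equality persists and the growth rate is at least $\varrho+2\delta$. So this never happens. If $|y_n|=\|U_n\|$ for all $n\ge N$, the growth rate is at most $\varrho-2\delta$. Hence $|x_{n_0}|=\|U_{n_0}\|\neq0$ for some $n_0\ge N$, which proves (1).

If $|x_n|=\|U_n\|$, then $|x_{n+1}|>|y_{n+1}|$, and therefore $|x_{n+1}|=\|U_{n+1}\|$. Thus for $n\ge n_0$, the term $u_n$ has the sign of $x_n$ and $x_{n+1}/x_n$ has the sign of $\lambda$. The sequence is positive if and only if $\lambda>0$ and $u_0,\dots,u_{n_0}\ge0$. The index $n_0$ is found by unrolling the recurrence, which proves (2).

Assume (D). For a generic solution, the direction of $U_n$ tends to that of the dominant eigenvector, which gives the growth rate. Conversely, let $\lambda$ be dominant, so that there is no component $z$. For $n\ge N$, the matrix $A(n)/\lambda$ preserves each of the two cones $\pm x\ge|y|$, and $U_{n_0+1}$ is interior to one of them. For any solution $U'$ and small $\varepsilon>0$, the vectors $U_n\pm\varepsilon U'_n$ thus lie in the same cone for all $n>n_0$. The norm is additive on that cone, so $\|U'_n\|=O(\|U_n\|)$. Taking $U'$ generic shows that $w^{\mathsf T}U_0\neq0$.
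\end{proof}

\section{Relations between branches}\label{sec:branches}
The key result for the algorithm is the following.
\begin{theorem}\label{thm:relations}
Let $f_1,\dots,f_s$ be diagonals with semisimple monodromy. For any given finite family of their branches, the space of $\mathbb C$-linear relations has a basis with algebraic coefficients, and such a basis can be computed.
\end{theorem}
We keep the notation of Section~\ref{sec:cycles}. A relation between cycles gives one between branches, but the converse fails because $\per$ has a kernel. We show that this kernel is controlled by cycles on which integration amounts to taking residues.

\subsection{Toric classes}
Let $X$ be a smooth variety of pure dimension $n$, with a good compactification. A \emph{corner} is a point where $n$ boundary components meet. If $z_1,\dots,z_n$ are their local equations, the torus $|z_1|=\dots=|z_n|=\varepsilon$ is a cycle of $X$ for small $\varepsilon$. Let $\mathcal T(X)\subset H_n(X,\mathbb Q)$ be the span of these tori. The integral of a regular $n$-form over such a torus is $(2\pi i)^n$ times a coefficient of its Laurent expansion at the corner, which is a computable algebraic number.

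Let $X$, its boundary components and its corners be defined over a number field $k$. Fix a prime $\ell$, and let $\chi$ be the $\ell$-adic cyclotomic character. The group $\Gal(\Qb/k)$ acts on $H_n(X,\Ql)$, the dual of étale cohomology.

\begin{theorem}[Deligne~\cite{Del71,Del74,Del75}]\label{thm:Deligne}
The space $\mathcal T(X)$ is the part of weight $-2n$ of $H_n(X,\mathbb Q)$, so it does not depend on the compactification. The Galois group acts on $\mathcal T(X)\otimes\Ql$ by $\chi^n$. Let $\sigma$ be a Frobenius element at a prime of $k$ of norm $q$, outside a finite set. Then $\chi(\sigma)=q$, and the eigenvalues of $\sigma$ on the quotient of $H_n(X,\Ql)$ by $\mathcal T(X)\otimes\Ql$ are algebraic numbers all of whose conjugates have modulus less than $q^n$.
\end{theorem}
This is read from the spectral sequence with terms $H^a(D_c)(-c)$ converging to $H^{a+c}(X)$, where $D_c$ is the disjoint union of the strata of codimension $c$. For $a+c=n$, the weight $a+2c$ equals $2n$ only for the corners.

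Let $T\in\Pi$ be the circle $|t|=b$. Transporting a class $h\in\ker(T-1)$ around this circle gives its \emph{tube} $\tau(h)\in H_{m+1}(Z,\mathbb Q)$. The map $\tau$ is injective. Indeed, $S$ retracts on a bouquet of circles $T_0=T,T_1,\dots,T_r$, and $H_{m+1}(Y_b)=0$ since $Y_b$ is affine. Therefore
\[
H_{m+1}(Z,\mathbb Q)=\Bigl\{(h_0,\dots,h_r)\in H^{r+1}\Bigm|\sum_i(T_i-1)h_i=0\Bigr\},
\]
and $\tau(h)=(h,0,\dots,0)$.

\begin{definition}
The space of \emph{toric classes} is $C=\tau^{-1}(\mathcal T(Z))\subset\ker(T-1)$.
\end{definition}
It is computable by Section~\ref{sec:effective}. For $h\in C$, the function $\per(h)$ is single-valued around $0$, and its Laurent coefficients
\begin{equation}\label{eq:coeffs}
[t^n]\per(h)=\frac1{(2\pi i)^{m+1}}\int_{\tau(h)}\frac{dt\wedge\omega}{t^{n+1}}
\end{equation}
are computable algebraic numbers.

Each $\gamma_j$ is toric. Its tube is a small torus around the origin of $\mathbb C^{m+1}$, near which $Z$ is the complement of the coordinate hyperplanes. A resolution can be chosen not to modify the locus of simple normal crossings~\cite{Sza94}, and the origin is then a corner.

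\subsection{A contraction}
Let $\mathcal A\subset\operatorname{End}(H)$ be the $\mathbb Q$-algebra spanned by the action of $\Pi$. Let $H^{\mathrm u}\supset C$ be the generalized eigenspace of $T$ for the eigenvalue $1$.

We use the following standard facts on the étale fundamental group, see~\cite[\S15]{Del89} and~\cite{Mil80}. Take $k$ so large that all the above data are defined over it and Theorem~\ref{thm:Deligne} applies to $Z$ and $Y_b$. The action of $\Pi$ on $H_\ell=H\otimes\Ql$ extends to a continuous action of the group $G=\pi_1^{\text{ét}}(S_k,b)$, which is an extension of $\Gal(\Qb/k)$ by the profinite completion $\widehat\Pi$. The closure $I$ of $\langle T\rangle$ is an inertia group at $t=0$. The corresponding decomposition group $G_0\subset G$ maps onto $\Gal(\Qb/k)$ and acts on $I$ by the cyclotomic character.

The transpose of $\tau$ is the restriction map
\[
H^{m+1}(Z,\Ql)=H^1(\widehat\Pi,H_\ell^\vee)\longrightarrow H^1(I,H_\ell^\vee)=(H_\ell^\vee)_I(-1),
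\]
which commutes with $G_0$. In other words,
\begin{equation}\label{eq:equiv}
\sigma\,\tau(h)=\chi(\sigma)\,\tau(\sigma h),\qquad\sigma\in G_0 .
\end{equation}
As $\tau$ is injective, $G_0$ acts on $C\otimes\Ql$ by $\chi^m$.

\begin{lemma}\label{lem:Phi}
There is an automorphism $\Phi$ of $H_{\mathbb C}$ that normalizes $\mathcal A_{\mathbb C}$, preserves $H^{\mathrm u}_{\mathbb C}$, is the identity on $C_{\mathbb C}$, and has only eigenvalues of modulus less than $1$ on $H^{\mathrm u}_{\mathbb C}/C_{\mathbb C}$.
\end{lemma}
\begin{proof}
Let $\sigma\in G_0$ lift a Frobenius element given by Theorem~\ref{thm:Deligne} for $Z$. Embed $\Ql$ in $\mathbb C$ and put $\Phi=q^{-m}\sigma$. It is the identity on $C_{\mathbb C}$. It normalizes $\mathcal A\otimes\Ql$, which is the span of the image of the normal subgroup $\widehat\Pi$. It preserves $H^{\mathrm u}\otimes\Ql$, the largest subspace on which $I$ is unipotent.

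By~\eqref{eq:equiv} and Theorem~\ref{thm:Deligne}, the eigenvalues of $\Phi$ on $\ker(T-1)/C$ have modulus less than $1$. On $H^{\mathrm u}$, the nilpotent operator $N=\log T$ satisfies $\Phi N=qN\Phi$. For $j\ge1$, the map $N^j$ embeds $\ker N^{j+1}/\ker N^j$ into $\ker N=\ker(T-1)$. The eigenvalues of $\Phi$ on this quotient thus have modulus at most $q^{-j}$.
\end{proof}

Let $W=\mathcal A\gamma_1+\dots+\mathcal A\gamma_s$, and let $\overline W=W/\rad(\mathcal A)W$ be its largest semisimple quotient. Denote by $\overline C$ the image of $C\cap W$ in $\overline W$. It generates $\overline W$ as an $\mathcal A$-module.

\begin{proposition}\label{prop:gen}
Every subrepresentation $K$ of $\overline W_{\mathbb C}$ is generated by $K\cap\overline C_{\mathbb C}$.
\end{proposition}
\begin{proof}
All spaces are complexified in this proof. Since $\Phi$ normalizes $\mathcal A$ and fixes the $\gamma_j$, it acts on $W$ and on $\overline W$. It also acts by conjugation on the algebra $E=\operatorname{End}_{\mathcal A}(\overline W)$.

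The generalized eigenspace $\overline W^{\mathrm u}$ of $T$ for $1$ is the image of $W\cap H^{\mathrm u}$. It is stable under $\Phi$ and under $E$. By Lemma~\ref{lem:Phi}, the eigenvalues of $\Phi$ on $\overline W^{\mathrm u}/\overline C$ have modulus less than $1$. Consider the $\Phi$-equivariant maps
\[
E\longrightarrow\Hom(\overline C,\overline W^{\mathrm u})\longrightarrow\Hom(\overline C,\overline W^{\mathrm u}/\overline C).
\]
The first one is injective because $\overline C$ generates $\overline W$. So the eigenvalues of $\Phi$ on $E$ have modulus at most $1$.

On the other hand, $E$ is a semisimple algebra, so the bilinear form $\operatorname{tr}(ee')$ on $E$ is nondegenerate. Conjugation by $\Phi$ preserves this form and thus has determinant $\pm1$. Hence all its eigenvalues have modulus exactly $1$. As those on the last space have smaller modulus, the composite map is zero. This means that $E$ preserves $\overline C$.

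Finally, let $e\in E$ be a projector onto $K$. Then $K=e\mathcal A\overline C=\mathcal A\,e\overline C$, and $e\overline C\subset K\cap\overline C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relations}}
Compute a differential operator $L$ that annihilates all the $f_j$. For $h\in(C\cap W)_{\mathbb C}$, the function $\per(h)$ is a linear combination of branches. It is thus a solution of $L$ with moderate growth, and it is meromorphic at $0$. It vanishes if and only if its coefficients~\eqref{eq:coeffs} vanish at the integer roots $n$ of the indicial polynomial of $L$. These are finitely many linear equations in $h$, with computable algebraic coefficients. Let $K_0\subset(C\cap W)\otimes\Qb$ be their space of algebraic solutions.

The representation $\per(W_{\mathbb C})$ is a sum of semisimple ones, so $\per$ factors through $\overline W_{\mathbb C}$. Applying Proposition~\ref{prop:gen} to its kernel gives
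\[
W_{\mathbb C}\cap\ker(\per)=\rad(\mathcal A)W_{\mathbb C}+\mathcal A_{\mathbb C}K_0 .
\]
The right-hand side is defined over $\Qb$. It is computed by linear algebra from the monodromy matrices, $\rad(\mathcal A)$ being the kernel of the trace form of $\mathcal A$. A relation $\sum c_i\,g_if_{j_i}=0$ holds exactly when $\sum c_i\,g_i\gamma_{j_i}$ belongs to this space.\qed

\subsection{Trivial quotients}
One more consequence of Theorem~\ref{thm:Deligne} is needed, because a recurrence only gives an inhomogeneous differential equation.

\begin{lemma}\label{lem:split}
Let $V$ be the monodromy representation of any diagonal and let $\eps$ be a nonzero $\Pi$-invariant linear form on $V$. Then $V=\ker\eps\oplus\mathbb Cv$ for some $\Pi$-invariant vector $v$.
\end{lemma}
\begin{proof}
Take $s=1$, so that $W=\mathcal A\gamma_1$ and $V=\per(W_{\mathbb C})$. The space of coinvariants $W_\Pi$ is spanned by $\gamma_1$, and it is nonzero because $\eps\circ\per$ factors through it. The group $G=\widehat\Pi G_0$ preserves $W\otimes\Ql$ and acts on $W_\Pi\otimes\Ql$ by $\chi^m$.

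The rational point $b$ gives a section of $G\to\Gal(\Qb/k)$, through which the action on $H_\ell$ is the Galois action on the homology of $Y_b$. By Theorem~\ref{thm:Deligne} for $Y_b$, a suitable Frobenius element does not have the eigenvalue $q^m$ on $H/\mathcal T(Y_b)$. It acts by $q^m$ on $W_\Pi$. Hence $W\cap\mathcal T(Y_b)$ maps onto $W_\Pi$.

The group $\Pi$ permutes the corner tori of $Y_b$ up to sign, so it acts on $\mathcal T(Y_b)$ through a finite group. Averaging gives an invariant $h\in W$ with nonzero image in $W_\Pi$. Take $v=\per(h)$.
\end{proof}

\section{Algorithm and proof}\label{sec:algo}
Let $\theta=t\,d/dt$ and $\mathcal D=\Qb[t,t^{-1}]\langle\theta\rangle$. The hypothesis on the recurrence has two uses: it makes the monodromy semisimple, and it controls the poles, which monodromy does not detect.

\begin{lemma}\label{lem:R}
Let $f$ be the generating function of a binomial sum $u$ that satisfies a completely reducible recurrence. There is a nonzero $R\in\Qb[n]$ such that the diagonal $g=R(\theta)f$ has the following properties.
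\begin{enumerate}
\item Its monodromy is semisimple.
\item For every nonzero $h\in\Qb[t]$, there are $r\in\Qb(t)$ and $P\in\mathcal D$ such that $g=r+P(hg)$.
\end{enumerate}
The same holds for all nonzero multiples of $R$.
\end{lemma}
\begin{proof}
The $\mathcal D$-module $\Qb((t))/\Qb[t,t^{-1}]$ is the space of germs of sequences at infinity. On it, $\theta$ is the multiplication by $n$ and $t^{-1}$ is the shift. The hypothesis says that $M=\Qb(n)\mathcal Du$ is semisimple as a module over the recurrence operators.

The module $\mathcal Du$ is a proper quotient of $\mathcal D$, so it has finite length. Choose $R\neq0$ such that $\mathcal N=\mathcal DR(n)u$ is minimal. Nonzero multiples of $R$ give the same module. Any submodule of $\mathcal N$ that spans $M$ over $\Qb(n)$ contains $R_1Ru$ for some polynomial $R_1\ne0$, so it equals $\mathcal N$.

Let $\mathcal N'$ be a submodule of $\mathcal N$, and let $M'$ be a complement of the module $\Qb(n)\mathcal N'$ in $M$. Then $\mathcal N'\oplus(M'\cap\mathcal N)$ spans $M$, so it equals $\mathcal N$. This proves that $\mathcal N$ is semisimple.

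(1) The kernel of $\mathcal Dg\to\mathcal N$ is $0$ or $\Qb[t,t^{-1}]$. So the differential module $\Qb(t)\mathcal Dg$ is either semisimple, or an extension of a semisimple module by the submodule $\Qb(t)$. In the second case, passing to solutions gives a nonzero invariant linear form on the monodromy representation of $g$, with semisimple kernel. Lemma~\ref{lem:split} concludes.

(2) Let $\mathcal N'$ be generated by the class of $hg$. The module $\mathcal N/\mathcal N'$ is generated by an element killed by $h$, so each of its elements is killed by a power of $h$. The same is true in a complement of $\mathcal N'$, which thus consists of classes of rational functions. Decompose the class of $g$ in this direct sum.
\end{proof}

When $g$ is analytic in the disk $|t|<|\rho|$, we denote by $T_\rho$ a loop that goes from $b$ towards $\rho$ inside this disk, turns once around $\rho$ and comes back.

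\begin{algorithm}
\KwIn{A binomial sum with generating function $f$, given by a completely reducible recurrence and initial conditions.}
\KwOut{The set of its dominant singularities.}
\BlankLine
Find $R,h\ne0$, $r\in\Qb(t)$, $P\in\mathcal D$ such that $g=R(\theta)f$ has semisimple monodromy, $g=r+P(hg)$, and no branch of $hg$ has a pole in $\mathbb C^*$\;
Write $g$ as a diagonal and compute $\Sigma$\;
\For{each $\varrho\in\{|\rho|:\rho\in\Sigma\setminus\{0\}\}$, in increasing order}{
$X\gets\{\rho\in\Sigma:|\rho|=\varrho$ and ($T_\rho g\neq g$ or $\rho$ is a pole of $r$)$\}$\;
\lIf{$X\ne\emptyset$}{\KwRet $X$}}
\KwRet $\emptyset$
\caption{\DS}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $R$, a suitable $h$ is read from the indicial polynomials of an equation for $g$. Enumerate the triples $(R,r,P)$ together with finite families of differential operators over $\Qb(t)$. Stop when $g=r+P(hg)$, the operators are irreducible and their least common left multiple annihilates $g$. These conditions are decidable~\cite[Ch.~4]{vdPS03}, and the search ends by Lemma~\ref{lem:R}. This is Step~1.

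The operator $R(\theta)$ has no singularity in $\mathbb C^*$, so $f$ and $g$ have the same dominant singularities. They belong to $\Sigma$. By induction, $g$ is analytic in $|t|<\varrho$ whenever Step~4 is reached. The test $T_\rho g\ne g$ is effective by Theorem~\ref{thm:relations}.

If $T_\rho g\ne g$, then $\rho$ is a singularity. Otherwise, $g$ is single-valued near $\rho$ with moderate growth, hence meromorphic. Then $hg$ and $P(hg)$ are analytic at $\rho$, and $g$ has the same polar part as $r$. Thus $X$ is the set of singularities of $g$ of modulus $\varrho$. If it is always empty, then $f$ is entire, and it is a polynomial since its equation is Fuchsian.
\end{proof}

A nonzero solution of~\eqref{rec} is not ultimately zero, so its growth rate is positive when it is a binomial sum. Corollary~\ref{cor:pos} thus follows from Lemma~\ref{lem:cone}.

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
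By Friedland's theorem, the limit is $c=w^{\mathsf T}U'_0/w^{\mathsf T}U_0$. The solution $u'-cu$ is not generic, so its growth rate is smaller than that of $u$. Choose a polynomial $R$ that suits both sums in Lemma~\ref{lem:R}, giving diagonals $g$ and $\tilde g$. At a dominant singularity $\rho$ of $g$, the function $\tilde g-cg$ is analytic. Hence $(T_\rho-1)\tilde g=c\,(T_\rho-1)g$.

If $T_\rho g\ne g$, this relation determines $c$, and Theorem~\ref{thm:relations} applies. Otherwise both functions are meromorphic at $\rho$ and $c$ is the ratio of their polar parts. As in the previous proof, these are the polar parts of computable elements of $\Qb(t)$.
\end{proof}

\section{Equivalence with the equality of periods}\label{sec:volumes}
We now prove Theorem~\ref{thm:equiv}. By Lemma~\ref{lem:cone}, (b) reduces to (c). We reduce (c) and (d) to (a), and then (a) to (b) and to (d).

\subsection{From connection constants to volumes}
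Call \emph{explicit period} a number whose real and imaginary parts are given as differences of volumes of compact semi-algebraic sets. These numbers form a ring containing $\Qb$ and $\pi$. It also contains the integrals of bounded semi-algebraic functions over bounded semi-algebraic sets. Explicit periods can be approximated, and an oracle for (a) tests their vanishing.

Let $f$ be a diagonal that is analytic in $|t|<|\rho|$, with $\rho\in\Sigma\setminus\{0\}$. Near $\rho$, with $x=1-t/\rho$, it has a convergent expansion
\[
f=\sum_{k=0}^{K}\phi_k(x)\log^kx,\qquad \phi_k(x)=\sum_{\alpha}c_{\alpha,k}\,x^\alpha\in\mathbb C((x^{1/e})),
\]
where $e$, $K$ and a lower bound on $\alpha$ are read from the differential equation.

\begin{lemma}\label{lem:conn}
Each $c_{\alpha,k}$, multiplied by a power of $\pi$, is an explicit period that can be computed.
\end{lemma}
\begin{proof}
For $j=0,\dots,K$, one has $T_\rho^{ej}f=\sum_k\phi_k\cdot(\log x+2\pi iej)^k$. By interpolation, $(2\pi i)^K\phi_k$ is a linear combination of these branches with coefficients in $\mathbb Q[2\pi i,\log x]$. Next, $2\pi ie\,c_{\alpha,k}$ is the integral of $\phi_kx^{-\alpha-1}dx$ along a small polygon described $e$ times.

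A class in $H_m(Y_{t_0},\mathbb Q)$ is represented by a piecewise linear cycle with algebraic vertices in the coordinates $x_1,\dots,x_m$. The same cycle represents the transported class for $t$ near $t_0$. So the polygon splits into finitely many segments on which each branch is $(2\pi i)^{-m}$ times the integral of $\omega$ over a fixed cycle. The segments and cycles are found by enumeration, using Section~\ref{sec:effective}. Writing $\log x$ as an integral of $dx/x$ leaves only bounded semi-algebraic integrands.
\end{proof}

Call a term $c_{\alpha,k}x^\alpha\log^kx$ \emph{singular} when it is nonzero and $(\alpha,k)\notin\mathbb N\times\{0\}$. If $f$ is singular at $\rho$, it has a singular term whose exponent is a root of the indicial polynomial. Indeed, this holds for the valuation of the solution $T_\rho f-f$ if it is nonzero, and for that of $f$ otherwise. Finitely many calls to the oracle thus decide whether $f$ is singular at $\rho$. Running through $\Sigma$ by increasing modulus solves (c).

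For (d), let $\rho$ be the only dominant singularity. If it is not positive, neither is the sequence, by Pringsheim's theorem. Otherwise, use the oracle to find the singular term with least $\alpha$, and with largest $k$ for this $\alpha$. Call them $\alpha_0$ and $k_0$.

The rest is singularity analysis with explicit bounds, as in~\cite{DMM24}. Take a positive integer $\kappa>\alpha_0+1$ and subtract from $f$ all the terms with $\alpha\le\kappa$. The $\kappa$th derivative of the remainder has a computable bound on $|t|\le\rho$, obtained by majorant series near $\rho$ and by numerical analytic continuation elsewhere. So the remainder contributes $O(\rho^{-n}n^{-\kappa})$ to $u_n$, with a computable constant. The coefficients of the subtracted terms are derivatives of $\rho^{-n}\binom{n-\alpha-1}{n}$ with respect to $\alpha$. By Stirling's formula,
\[
u_n=c\,\rho^{-n}n^{-\alpha_0-1}(\log n)^{k_1}\bigl(1+O(1/\log n)\bigr),
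\]
where $k_1=k_0-1$ if $\alpha_0\in\mathbb N$ and $k_1=k_0$ otherwise. Both $c\neq0$ and the implied constant are computable. This leaves finitely many terms to check.

\subsection{From volumes to binomial sums}
The converse rests on the next result. It is related to Ayoub's description of periods by integrals over cubes~\cite{Ayo14} and to the work of Fischler and Rivoal on values of $G$-functions~\cite{FR14}. Here the series has to be a diagonal, and all the eigenvalues of its recurrence have to be controlled.

\begin{proposition}\label{prop:vol}
Given compact semi-algebraic sets $K_1,K_2$, one can compute a real binomial sum $(G_n)$ and a recurrence of Poincaré type for it, whose eigenvalues all have modulus less than $1$, such that
\[
\sum_{n\ge0}G_n=c\,\pi^k(\vol K_1-\vol K_2),\qquad c\in\mathbb Q^*,\ k\in\mathbb Z.
\]
\end{proposition}

This gives the two remaining reductions. The sums $a_n=G_0+\dots+G_{n-1}$ satisfy a recurrence whose eigenvalues are $1$ and those of the recurrence of $(G_n)$. It has property (D). By Lemma~\ref{lem:cone}, $(a_n)$ is generic exactly when its limit $a$ is nonzero, that is, when the volumes differ.

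Next, take a rational $0<\vartheta<1$ larger than the moduli of the other eigenvalues. From the recurrence, compute a rational $B>0$ such that $|a_n-a|\le B\vartheta^n$ for all $n$. The binomial sums $B\vartheta^n+a_n$ and $B\vartheta^n-a_n$ have only one dominant singularity, a pole at $1$ or at $1/\vartheta$. They are both positive if and only if $a=0$.

\begin{proof}[Proof of Proposition~\ref{prop:vol}]
Recall that \emph{Nash} means semi-algebraic and real analytic. Each choice made below is subject to conditions that can be checked by Section~\ref{sec:effective} or by quantifier elimination, so it can be made by enumeration.

\smallskip\noindent\emph{Step 1: removing the boundary.}
We may assume that $K_1$ and $K_2$ are disjoint subsets of the same $\mathbb R^e$. Let $p\ne0$ be a polynomial vanishing on their boundaries. Take an embedded resolution $\sigma:X\to\mathbb A^e$ of $p=0$, so that the preimage of this hypersurface is a union of smooth divisors $D_1,\dots,D_r$ with normal crossings. The preimage $\Omega$ of $(K_1\cup K_2)\setminus\{p=0\}$ is a relatively compact union of components of $X(\mathbb R)\setminus\bigcup D_j$. Orient it through $\sigma$, positively over $K_1$ and negatively over $K_2$.

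Put a Nash metric on the line bundle of each $D_j$. The choices of one unit vector in each of these bundles form a finite cover of $X(\mathbb R)$, on which $D_j$ has a global Nash equation $p_j$. Lift $\Omega$ to the part where all $p_j>0$. Its closure $\widehat\Omega$ there is a compact manifold with corners, and the $p_j$ that vanish at a point are part of a system of local coordinates. Therefore, as in the moment-angle construction,
\[
\mathcal M=\{(x,z)\in\widehat\Omega\times\mathbb C^r\mid |z_j|^2=p_j(x)\text{ for all }j\}
\]
is a compact Nash manifold without boundary, of dimension $m=e+r$. Outside a subset of codimension~2 it is the product of $\Omega$ by a torus, which orients it.

Let $\eta=\sigma^*(dx)\wedge d\arg z_1\wedge\dots\wedge d\arg z_r$. This form is Nash on all of $\mathcal M$, because $dp_j\wedge d\arg z_j=2\,d\Re z_j\wedge d\Im z_j$. Its integral is $(2\pi)^r(\vol K_1-\vol K_2)$.

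\smallskip\noindent\emph{Step 2: boxes.}
Embed $\mathcal M$ in some $\mathbb R^D$, with a Nash retraction $\nu$ from a tubular neighbourhood~\cite[\S8.9]{BCR98}. The form $\nu^*\eta$ is closed. By the theorem of Artin and Mazur~\cite[\S8.4]{BCR98}, its coefficients come from regular functions on a variety $P$ that is étale over $\mathbb C^D$, through a holomorphic section of $P$ over a complex neighbourhood $\mathcal U$ of $\mathcal M$.

Cut $\mathbb R^D$ into boxes by a fine rational subdivision of each axis. In the union of the boxes that meet $\mathcal M$, the cycle $\mathcal M$ is homologous to an integer combination of $m$-dimensional faces. Thus $\int_{\mathcal M}\eta$ is the same combination of integrals of $\nu^*\eta$ over faces
\[
\prod_{j\in J}[a_j,b_j]\times\prod_{j\notin J}\{c_j\},\qquad |J|=m.
\]
This remains true after a small perturbation of the subdivisions.

\smallskip\noindent\emph{Step 3: from an interval to a torus.}
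On the torus $\mathbb T$ of points $y=(e^{i\alpha},e^{i\beta})$, consider the map $v=(\sin\alpha,\sin\beta,1+\cos\alpha+\cos\beta)/4$, taken from~\cite{QWZ06}. It satisfies $0<|v|<1$. The map $v/|v|$ to the unit sphere has degree $\pm1$, as $\alpha=\beta=\pi$ is the only preimage of the south pole and is a regular point.

The coordinates of $v$ are sections of $\mathcal O(2,2)$ on $\mathbb P^1\times\mathbb P^1$ that are real on $\mathbb T$. Perturb them slightly among such sections so that they have no common complex zero. Then compose $v$ with a general rational matrix near the identity. Put $\Delta=v_1^2+v_2^2+v_3^2$. By Kleiman's transversality theorem~\cite{Kle74} on $\mathbb P^2$, the curves $\Delta=0$ and $v_3=0$ and the four lines outside $(\mathbb C^*)^2$ now form a divisor with simple normal crossings. Set
\[
w_t=\bigl(1-t(1-\Delta)\bigr)^{1/2},\quad \varphi_t=\frac{t\,v_3}{w_t},\quad \xi_t=\frac{\det(v,\partial_\alpha v,\partial_\beta v)}{w_t^3}\,d\alpha\wedge d\beta .
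\]
Since $0<\Delta<1$ on $\mathbb T$, there is a rational $r_0>1$ such that these are analytic for $|t|\le r_0$ and $y\in\mathbb T$. At $t=1$, the form $\xi_1$ is the pull-back of the area form of the sphere and $\varphi_1$ is the height. By Archimedes' theorem on the area of spherical zones,
\begin{equation}\label{eq:arch}
\int_{\mathbb T}h(\varphi_1)\,\xi_1=\pm2\pi\int_{-1}^1h(x)\,dx
\end{equation}
for every continuous $h$, with a fixed sign.

\smallskip\noindent\emph{Step 4: a diagonal.}
Fix a face from Step~2, and let $g$ be the coefficient of $\bigwedge_{j\in J}dx_j$ in $\nu^*\eta$. For $j\in J$, take a rational Möbius transformation $\mu_j$ close to the increasing affine map from $[-1,1]$ onto $[a_j,b_j]$, with the same values at $\pm1$. Let $\Psi_t:\mathbb T^J\to\mathbb C^D$ have coordinates $\mu_j(\varphi_t(y_j))$ for $j\in J$ and $c_j$ for $j\notin J$. If the subdivisions are fine enough, $\Psi_t$ takes its values in $\mathcal U$ for $|t|\le r_0$. Consider
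\begin{equation}\label{eq:face}
\frac1{(2\pi)^{2m}}\int_{\mathbb T^J}g(\Psi_t)\prod_{j\in J}\mu_j'(\varphi_t(y_j))\,\xi_t(y_j).
\end{equation}
This function of $t$ is analytic for $|t|\le r_0$ and has real coefficients. By~\eqref{eq:arch}, its value at $1$ is $(\pm2\pi)^{-m}$ times the integral of $\nu^*\eta$ over the face.

The integrand is an algebraic series in $t$. Its coefficient of $t^n$ is a Laurent polynomial in the $2m$ coordinates of $\mathbb T^J$, with exponents at most $2n+3$ in absolute value, and~\eqref{eq:face} extracts the constant term. Multiply the integrand by $t^2$, and replace $t$ by the square of the product of these coordinates and a new variable. The result is an algebraic power series, whose diagonal has this constant term as its coefficient of index $2n+4$. Hence~\eqref{eq:face} is a diagonal.

Summing over the faces gives a diagonal $F$, analytic for $|t|\le r_0$, such that $F(1)=\pm(2\pi)^{r-m}(\vol K_1-\vol K_2)$.

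\smallskip\noindent\emph{Step 5: all branches of $F$ can be made analytic at $1$.}
Let $X_t$ be the surface $w^2=1-t(1-\Delta(y))$ in $(\mathbb C^*)^3$. It lies in a double cover of $\mathbb P^1\times\mathbb P^1$. Blow up the points $w=v_3=0$ of this cover. By the normal crossings of Step~3, for $t$ near $1$ this gives a smooth family of good compactifications $\overline X_t$, on which $\varphi_t$ is a morphism to $\mathbb P^1$. Thus $\Psi_t$ extends to a morphism $\overline X_t^{\,J}\to(\mathbb P^1)^D$. Choose also a good compactification $\overline P$ of $P$ that maps to $(\mathbb P^1)^D$.

The group $\mathrm{PGL}_2^D$ acts transitively on $(\mathbb P^1)^D$. By Kleiman's theorem, for $(\mu_j)$ and $(c_j)$ in a dense Zariski open set, the restriction of $\Psi_1$ to each stratum of $\overline X_1^{\,J}$ is transverse to the map from each stratum of $\overline P$. Each $\mu_j$ is determined by $a_j$, $b_j$ and one free parameter. For a given face, the $a_j$, $b_j$, $c_j$ are distinct points of the subdivisions and can be moved independently. So a small rational perturbation gives transversality for all the faces at once. It persists for $t$ near $1$ by compactness.

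The fibre products of $\overline X_t^{\,J}$ and $\overline P$ over $(\mathbb P^1)^D$ then form, with their strata, a smooth proper family near $t=1$. The open parts $V_t=X_t^J\times_{(\mathbb P^1)^D}P$ therefore form a locally trivial fibration near $t=1$. Now~\eqref{eq:face} is the integral of a regular form of top degree over a cycle of $V_t$. Each of its branches is the integral of the same form over a transported cycle, so it is analytic at $1$.

\smallskip\noindent\emph{Step 6: removing the other singularities.}
Take a simply connected domain in $|t|<r_0$ that contains $0$ and $1$ and no nonzero singularity of any branch of $F$. Rescaling its Riemann map gives a univalent function from a neighbourhood of the closed unit disk into this domain, fixing $0$ and $1$. Approximate it by a polynomial $\psi\in\mathbb Q(i)[t]$ with the same properties. Then
\[
G=F\circ\psi+F\circ\overline\psi
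\]
has real coefficients and $G(1)=2F(1)$. Its coefficients form a binomial sum, by the multinomial formula. All its branches are analytic in $0<|t|\le1$.

Consider the operators of $\mathbf Q[t]\langle\theta\rangle$ that annihilate $G$, where $\mathbf Q$ contains its coefficients. Their leading coefficients form an ideal of $\mathbf Q[t]$. Its generator $\varpi$ does not vanish at $0$, since the minimal operator is Fuchsian. It does not vanish in $0<|t|\le1$ either, since the singularities of the minimal operator there are apparent, and can be removed in a left multiple~\cite{CKS16}. An operator with leading coefficient $\varpi$ translates into a recurrence of Poincaré type whose nonzero eigenvalues are the inverses of the roots of $\varpi$. They have modulus less than $1$.

To find such data, enumerate the polynomials $\psi$ that fix $0$ and $1$ and satisfy $|\psi|<r_0$ on the closed unit disk, together with recurrences for $(G_n)$, until the eigenvalues are as required.
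\end{proof}

\section{Conclusion and Future Works}
For binomial sums, the genericity condition of~\cite{IS24a} is decidable when the recurrence is completely reducible, and is as hard as the equality of periods in general. Kontsevich and Zagier conjecture that every equality of periods follows from formal rules of integration. An algorithm derived from their conjecture would solve all the problems of Theorem~\ref{thm:equiv}.

Our algorithm is far from practical. It would be useful to obtain the toric classes from the recurrence alone, without a resolution of singularities.

When several eigenvalues have the growth rate as their modulus, Theorem~\ref{thm:main} still finds the dominant singularities. It does not give the leading terms at these points, so positivity is left open in that case.

Finally, the promise that the input is a binomial sum is essential to the proofs. Christol conjectured~\cite{Chr90} that it holds for every P-finite sequence of integers with at most exponential growth. We do not know how to reach all these sequences directly.

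\end{document}
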